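# The Number of Phases Needed to Control a Periodic Queue by a Markov Modulated Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study service rate control of a single server queue with periodic Poisson arrivals, exponential service requirements, a linear holding cost and a convex effort cost. Kumar, Lewis and Topaloglu proposed replacing the arrivals by a Markov-modulated Poisson process and using the optimal policy of that model. We determine, up to a logarithmic factor, how many phases are needed for this policy to be good under every effort cost.

Let $\Lambda$ be the mean number of arrivals per period. The arrival rate has a fixed non-constant shape bounded away from zero. The maximum service rate is proportional to $\Lambda$ and is at least the peak arrival rate. Excess cost is measured relative to the optimal cost plus $\Lambda$. Consider any $l$-phase model with the correct mean rate whose phases are not used much more often than their stationary probabilities prescribe. Its worst-case excess is at least $a(\Lambda/l)^{1/3}-1$ for a constant $a>0$. If the phase process is stochastically monotone, the excess is at least $a\Lambda^{1/3}-1$ for every $l$. Conversely, the cyclic model of Kumar et al. meets any fixed tolerance with $O(\Lambda\log\Lambda)$ phases.

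## 1 Introduction

This paper concerns a server whose demand follows a known cycle. Jobs arrive according to a non-homogeneous Poisson process (NHPP) with a periodic rate. The controller chooses the service rate and pays both for effort and for holding jobs. Since the state includes the time within the period, the state space is uncountable.

Kumar, Lewis and Topaloglu [9] study the same control problem when the arrivals form a Markov-modulated Poisson process (MMPP). They prove that the optimal rate is non-decreasing in the queue length, and also in the phase when the phase process is stochastically monotone. They then propose their model as a heuristic for the periodic problem. The period is cut into $l$ intervals, each interval becomes a phase of a cyclic Markov chain, and the optimal MMPP policy is applied with the clock in place of the phase. With five or six phases they observe costs within 3% of optimal, and they leave open whether the method works in general.

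We answer this question for linear holding costs, in the worst case over convex effort costs. The answer is governed by $\Lambda$, the mean number of arrivals per period. We hold fixed the shape of the arrival rate, assumed non-constant and bounded away from zero. We also hold fixed the ratio of capacity to mean demand, and assume that capacity covers peak demand. The *loss* of a policy is its excess cost divided by the sum of the optimal cost and $\Lambda$. We prove the following.

1. The cyclic construction with equal intervals has a loss of order at least $\sqrt{\Lambda/l}$, once $l$ and $\Lambda/l$ exceed constants. This holds even if its $l$ arrival rates reproduce the rate function exactly.
2. Another transition structure cannot remove the difficulty. For every *calibrated* MMPP (Definition 2.1), one plus the loss has order at least $(\Lambda/l)^{1/3}$. Staying within any constant factor of optimal therefore requires order $\Lambda$ phases.
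3. For calibrated models that are stochastically monotone, the lower bound is of order $\Lambda^{1/3}$ however many phases are used.
4. The cyclic construction meets any fixed tolerance on the loss with $O(\Lambda\log\Lambda)$ phases.

Thus a model that is good for all effort costs needs about one phase per arriving job. The experiments in [9] were close to this regime, since they have $\Lambda/l\le 2\pi$.

The lower bounds come from a conflict between two time scales. Periodic demand fluctuates strongly within a period, but the fluctuations cancel at the end of it. A chain with few phases can have large short-run fluctuations only if it also has a large long-run variance. If that variance is large, the MMPP policy keeps a long queue to absorb randomness that the real system lacks. If it is small, the policy buys expensive capacity to remove a backlog that would have cleared by itself.

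The closest earlier work on the approximation is that of Rolski [11], who proves that characteristics of uncontrolled periodic queues are limits of those of Markov-modulated queues. Asmussen and Koole [3] prove a general denseness theorem for Markovian arrival streams. It is well known that an MMPP is overdispersed; see Asanjarani and Nazarathy [2]. Aldous and Shepp [1] show that a phase-type time with $l$ phases has squared coefficient of variation at least $1/l$. Our Proposition 3.1 is in the same spirit.

On the control side, Yoon and Lewis [12] treat periodic pricing and admission problems by discretizing time. Like [9], we use the conjugate form of the optimality equations from George and Harrison [6]. The square-root threshold in Section 3.3 is familiar from Brownian control (Harrison and Taksar [7]). Bounding an optimality gap by derivatives of an approximating value function is also an established idea; see Braverman, Gurvich and Huang [4], and Kushner and Dupuis [8] for Markov chain approximations in general. What we need here is a derivative bound that is uniform in the effort cost. We know of no earlier upper or lower bound on the number of phases required by the heuristic of [9].

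Section 2 describes the model. Section 3 proves the lower bounds and Section 4 the upper bound. Section 5 concludes. Three supporting proofs are in the Appendix.

## 2 Model Formulation

We take the period as the unit of time. Jobs arrive according to an NHPP with rate $\lambda(t)=\Lambda f(t)$, where $\Lambda\ge2$ and $f$ is a Borel function of period 1 with
$$\int_0^1 f(t)\,dt=1,\qquad 0<f_0\le f(t)\le\kappa .$$
We assume that $f$ is not almost everywhere constant. Then $\kappa>1$ and
$$\gamma:=\max_{0\le t_2-t_1\le 1}\int_{t_1}^{t_2}(f(t)-1)\,dt$$
satisfies $0<\gamma\le\min\{1,\kappa-1\}$.

Service requirements are exponential with mean 1. The controller chooses a rate $\mu\in[0,\bar u]$, where $\bar u=\kappa\Lambda$, and $\mu=0$ when the system is empty. With $n$ jobs present, cost accrues at rate $n+c(\mu)$. As in [9], an effort cost $c$ is *admissible* if it is strictly convex, strictly increasing and continuously differentiable, with $c(0)=0$. A different period or holding cost slope only rescales $c$.

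The system starts empty. The average cost of a policy is the limit superior of its expected cost per unit time. Let $g^*$ be the infimum of this cost over non-anticipating policies.

We generate departures from a unit-rate Poisson process on $[0,\infty)^2$ that is independent of the arrivals. A point $(t,u)$ is a departure if its *mark* $u$ is at most the service rate at time $t$. The queue length $n_t$ is dominated by a Poisson variable, so Dynkin's formula applies to functions of polynomial growth in $n$.

Let $b(t)$ be the periodic function with $b'(t)=\Lambda-\lambda(t)$ and $\min b=0$. Note that $0\le b\le\Lambda$.

### 2.1 Markov-Modulated Surrogates

**Definition 2.1.** A *surrogate* with $l$ phases consists of an irreducible generator $Q$ on $\{1,\dots,l\}$, arrival rates $\lambda_s>0$, and a Borel map $\sigma$ of period 1 from times to phases. Let $p$ be the stationary distribution of $Q$. The surrogate is *calibrated* if
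$$\sum_s p_s\lambda_s=\Lambda\qquad\text{and}\qquad \big|\{t\in[0,1):\sigma(t)=s\}\big|\le\kappa\, p_s\quad\text{for all } s .$$

All surrogates below are calibrated. The *cyclic surrogate* is the construction of [9, Section 4.2] with equal intervals. It has $\sigma(t)=s$ on $[(s-1)/l,s/l)$, and $\lambda_s$ is the average of $\lambda(t)$ over that interval. The phase moves from $s$ to $s+1 \pmod l$ at rate $l$. It is calibrated, with $p_s=1/l$.

A surrogate is *stochastically monotone* if its phases can be numbered so that $\lambda_1\le\dots\le\lambda_l$ and every $e^{tQ}$ maps non-decreasing vectors to non-decreasing vectors. Birth and death processes on ordered arrival rates are examples.

Given $c$, let $\mu(n,s)$ be the average cost optimal policy of the MMPP model, as constructed in Section 2.2. The heuristic uses the rate $\mu(n,\sigma(t))$ in the periodic system. Let $\hat g$ be its average cost. The **loss** of the surrogate is
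$$\mathcal L:=\sup_{c\ \text{admissible}}\ \frac{\hat g-g^*}{g^*+\Lambda}. \tag{2.1}$$

The added term $\Lambda$ is the cost rate of holding every job for one period. Lower bounds on $\mathcal L$ also hold for the worst case of the usual relative error $(\hat g-g^*)/g^*$.

For the other direction, a policy with finite average cost has $\mathbb E n_t/t\to0$ along a sequence of times, so its mean service rate tends to $\Lambda$ along that sequence. Hence $g^*\ge\max\{c'(0)\Lambda,\,1/\kappa\}$. The usual relative error is therefore at most $2\mathcal L$ when $c'(0)\ge1$, and at most $(1+\kappa\Lambda)\mathcal L$ for every $c$.

### 2.2 The Optimality Equations

Let $\phi(y)=\max_{0\le\mu\le\bar u}\{\mu y-c(\mu)\}$ and let $\psi(y)$ be the maximizer. The function $\phi$ is convex, $\phi(0)=0$, and $\phi'=\psi$ is continuous and non-decreasing with values in $[0,\bar u]$.

Let $v_\alpha$ be the $\alpha$-discounted value function of the MMPP model. Put $y_\alpha(0,s)=0$ and $y_\alpha(n,s)=v_\alpha(n,s)-v_\alpha(n-1,s)$. Since $\Lambda<\bar u$, Section 2.1 and Propositions 2.2 and 3.1 of [9] give the following facts.

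* The function $v_\alpha$ is the limit of value iteration started at zero. It is non-decreasing and convex in $n$. With $Q$ acting on the phase variable, it satisfies
$$\alpha v_\alpha(n,s)=n-\phi(y_\alpha(n,s))+\lambda_s y_\alpha(n+1,s)+Qv_\alpha(n,s). \tag{2.2}$$
* Along a sequence $\alpha\downarrow0$, the values $\alpha v_\alpha(n,s)$ converge to the optimal average cost $\tilde g$ of the MMPP model. Along the same sequence, $v_\alpha$ minus its value at a fixed state converges pointwise to a function $w$.
* If $y_0=\lim y_\alpha$, then $\mu(n,s)=\psi(y_0(n,s))$ is average cost optimal.

Limits in $\alpha$ are always taken along this sequence. Each equation (2.2) involves finitely many states. It therefore holds in the limit, with $\tilde g$ on the left and $w,y_0$ on the right. Taking differences gives, for $n\ge1$ and $y=y_\alpha$ with $\alpha\ge0$,
$$\alpha y(n,s)=1-\big[\phi(y(n,s))-\phi(y(n-1,s))\big]+\lambda_s\big[y(n+1,s)-y(n,s)\big]+Qy(n,s). \tag{2.3}$$

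Let $\beta$ solve $Q\beta(s)=\Lambda-\lambda_s$ with $\min\beta=0$.

**Proposition 2.2.** *For $\alpha>0$ we have $y_\alpha\le1/\alpha$. If $q\ge0$ and $\psi(q)>\Lambda$, then for all $\alpha\ge0$,*
$$y_\alpha(n,s)\le q+\frac{n+\beta(s)}{\psi(q)-\Lambda}.$$

**Proof.** See Appendix.

In particular, $y_0$ grows at most linearly in $n$, and $w$ at most quadratically.

## 3 Lower Bounds on the Loss

### 3.1 Fluctuations of the Phase Process

Let $S_t$ be the stationary phase process. Define
$$I_t=\int_0^t(\lambda_{S_u}-\Lambda)\,du,\qquad V=\sum_{s\ne s'}p_sQ_{ss'}\big(\beta(s')-\beta(s)\big)^2 .$$
The process $M_t=I_t+\beta(S_t)-\beta(S_0)$ is a martingale with $\mathbb EM_t^2=\mathbb E[M]_t=Vt$. Since $M-I$ is bounded, $V=\lim_{t\to\infty}\operatorname{Var}(I_t)/t$. The next result bounds the fluctuations over every horizon by this long-run variance.

**Proposition 3.1.** *Let $H=1$ if the surrogate is stochastically monotone, and $H=l$ otherwise. For all $t\ge0$,*
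$$\mathbb E\sup_{u\le t}I_u^2\le 8HVt .$$

**Proof.** Erase the loops from the path of $S$ on $[0,u]$. At most $l-1$ jumps remain, and their $\beta$-increments sum to $\beta(S_u)-\beta(S_0)$. These increments are jumps of $M$. By the Cauchy–Schwarz inequality,
$$I_u^2\le 2M_u^2+2(l-1)[M]_t\qquad\text{for } u\le t .$$
Doob's inequality gives $\mathbb E\sup_{u\le t}I_u^2\le(2l+6)Vt\le8lVt$.

Now suppose that the surrogate is stochastically monotone. Fix $\delta>0$ and construct $S_0,S_\delta,S_{2\delta},\dots$ by quantile transforms. The variables $\lambda_{S_{j\delta}}-\Lambda$ are then non-decreasing functions of independent uniform variables, so they are associated [5]. In particular their covariances are non-negative. Hence $\operatorname{Var}(I_t)/t$ is non-decreasing and is at most $V$.

Newman and Wright [10, Theorem 2] show that the partial sums $T_1,\dots,T_m$ of associated, centered, square integrable variables satisfy $\mathbb E(\max_jT_j)^2\le\mathbb ET_m^2$. Apply this to our variables and to their negatives, with $\delta=t/m$, and let $m\to\infty$. We obtain $\mathbb E\sup_{u\le t}I_u^2\le2\operatorname{Var}(I_t)\le2Vt$. ∎

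### 3.2 A Family of Effort Costs

We use costs under which capacity up to $\Lambda$ is almost free and further capacity has price $K>0$. Choose a continuous, strictly increasing function $c_K'$ with
$$c_K'(0)=0,\qquad c_K'(\Lambda)\ge \tfrac34K,\qquad c_K'(\bar u)=K,\qquad \int_0^{\bar u}\big|c_K'(\mu)-K\mathbf 1_{\{\mu>\Lambda\}}\big|\,d\mu\le\tfrac14 .$$
Its integral $c_K$ is admissible and lies within $1/4$ of $K(\mu-\Lambda)^+$. For this cost,
$$\psi(y)\le\Lambda\ \text{ if } y\le\tfrac34K,\qquad \psi(y)=\bar u\ \text{ if } y\ge K. \tag{3.1}$$
Moreover, $\phi(y)$ lies within $1/4$ of $\Lambda y+(\bar u-\Lambda)(y-K)^+$ for $y\ge0$.

In the rest of this section $c=c_K$ and $y=y_0$. Let $G$ be the generator of the MMPP queue served at the constant rate $\Lambda$. The estimate on $\phi$, equation (2.3) and the monotonicity of $y$ in $n$ give, for $n\ge1$,
$$Gy(n,s)\ge-\tfrac32,\qquad\text{and}\qquad Gy(n,s)\le-\tfrac12\ \text{ if } y(n,s)<K. \tag{3.2}$$

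**Proposition 3.2.** *For the cost $c_K$ and any $0<\rho\le\bar u-\Lambda$, we have $g^*\le K\rho+\Lambda/\rho+\Lambda+1$.*

**Proof.** See Appendix.

### 3.3 Surrogates with Large Variance

**Proposition 3.3.** *Every calibrated surrogate satisfies*
$$1+\mathcal L\ge\frac{\sqrt{2+V/\Lambda}}{16(\kappa+1)} .$$

**Proof.** Fix the surrogate and let $K\to\infty$. Put $\Sigma=2\Lambda+V$ and $N=\lfloor\sqrt{K\Sigma}/8\rfloor$. We first show that the MMPP policy uses no expensive capacity when $n\le N$.

Run the chain $G$ from $(n,s)$, where $1\le n\le N$, until the time $\tau$ at which the queue length reaches $0$ or $2N$. The function $Z(n,s)=n+\beta(s)$ satisfies $GZ=0$ for $n\ge1$. Optional stopping gives
$$\mathbb P(n_\tau=2N)\le\frac{N+\max\beta}{2N}=\tfrac12+o(1).$$
For $n\ge1$ we also have $GZ^2=\zeta(s)$, where
$$\zeta(s)=\lambda_s+\Lambda+\sum_{s'}Q_{ss'}(\beta(s')-\beta(s))^2 .$$
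The mean of $\zeta$ under $p$ is $\Sigma$, so there is a vector $\chi$ with $Q\chi=\Sigma-\zeta$. Then $G(Z^2+\chi)=\Sigma$, and
$$\mathbb E\tau\le\frac{(2N+\max\beta)^2+2\max|\chi|}{\Sigma}=\frac K{16}+o(K).$$

Proposition 2.2 with $q=K$ gives $y(2N,\cdot)\le K+O(\sqrt K)$. By (3.2) and Dynkin's formula,
$$y(n,s)\le\tfrac32\mathbb E\tau+\mathbb P(n_\tau=2N)\max_{s'}y(2N,s')\le\Big(\tfrac3{32}+\tfrac12+o(1)\Big)K .$$
This is below $3K/4$ for large $K$. By (3.1), the heuristic then serves at rate at most $\Lambda$ whenever $n\le N$.

We next show that this forces a long queue in the periodic system. Put
$$x=n+b(t)+1,\qquad F(x)=\int_0^xu\,(1-u/N)^+\,du .$$
The function $F$ is bounded and non-decreasing, and it is constant on $[N,\infty)$. Its derivative is Lipschitz, with $F''(u)\ge1-2u/N$ for almost all $u\ge0$. If $n>N$ then $F(x)=F(x-1)$. In every state, therefore, the drift of $F(x)$ is at least
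$$(\Lambda-\lambda(t))F'(x)+\lambda(t)[F(x+1)-F(x)]-\Lambda[F(x)-F(x-1)]\ \ge\ \frac{\lambda(t)+\Lambda}{2}\Big(1-\frac{2(x+1)}N\Big).$$

Since $F$ is bounded, the time average of the expected drift tends to zero. The function $(\lambda(t)+\Lambda)/2$ has mean $\Lambda$ and is at most $(\kappa+1)\Lambda/2$. Also $x+1\le n+\Lambda+2$. It follows that
$$\hat g\ge\frac N{\kappa+1}-\Lambda-2 .$$
Proposition 3.2 with $\rho=\sqrt{\Lambda/K}$ gives $g^*\le2\sqrt{K\Lambda}+\Lambda+1$. Now use $1+\mathcal L\ge(\hat g+\Lambda)/(g^*+\Lambda)$ and let $K\to\infty$. ∎

**Example 3.1.** In Example 4.3 of [9], the arrival rate takes the values $0.1,\,2,\,4,\,2,\,0.1$ on the five fifths of a period of length $T$. The maximum service rate is 10. The five phases reproduce these rates exactly. In our units $\Lambda=1.64\,T$, $\kappa=10/1.64$ and $V=0.42288\,T^2$. Hence
$$1+\mathcal L\ge\frac{\sqrt{2+T/4}}{114}.$$
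The bound says nothing at the values $T\le7$ used in [9]. It does show that lengthening the period, with nothing else changed, makes the loss unbounded.

### 3.4 Surrogates with Small Variance

One could try to avoid Proposition 3.3 by speeding up the phase process or by changing its transition structure. The next result limits what this can achieve.

**Proposition 3.4.** *There is $a>0$, depending only on $\kappa$ and $\gamma$, such that every calibrated surrogate satisfies*
$$1+\mathcal L\ge\frac{a\Lambda^2}{\Lambda+HV}.$$

**Proof.** The right side is at most $a\Lambda$, and $\mathcal L\ge0$. We may therefore assume $\Lambda\ge128/\gamma^2$. Put
$$N=\Big\lfloor\frac{\gamma\Lambda}8\Big\rfloor\ge\frac{\gamma\Lambda}{16},\qquad K=\Big(\frac{\gamma^2}{1536\,\kappa^2}\Big)^2\frac{\Lambda^2}{\Lambda+HV},\qquad B=\{s:y(2N,s)<K\}.$$
In a phase outside $B$, the MMPP policy uses the rate $\bar u$ whenever $n\ge2N$. We first show that $p(B)$ is small.

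Let $z=(K-y)^+$. Where $z>0$ we have $Gz\ge G(K-y)$, and where $z=0$ we have $Gz\ge0$. Thus (3.2) gives $Gz\ge\frac12\mathbf 1_{\{z>0\}}$ for $n\ge1$.

Start the chain $G$ at queue length $N$ with a stationary phase. Let $\tau$ be the time at which the queue length reaches $0$ or $2N$. Before $\tau$, the event $S_u\in B$ implies $z(n_u,S_u)>0$. Since $0\le z\le K$, Dynkin's formula gives
$$\mathbb E\int_0^{\tau\wedge t}\mathbf 1_{\{S_u\in B\}}\,du\le2K,\qquad\text{so}\qquad p(B)\le\frac{2K}t+\mathbb P(\tau\le t).$$

Up to time $\tau$, the displacement $n_u-N$ equals $I_u$ plus a martingale of variance $2\Lambda u$. That martingale is the difference of the compensated arrival process and a compensated Poisson process of rate $\Lambda$. Proposition 3.1 and Doob's inequality give $\mathbb P(\tau\le t)\le16(\Lambda+HV)t/N^2$. Optimizing over $t$,
$$p(B)\le\frac{12\sqrt{K(\Lambda+HV)}}N\le\frac\gamma{8\kappa^2}.$$
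By calibration, $\sigma(t)\in B$ during at most $\gamma/(8\kappa)$ of each period.

We now turn to the periodic system. Let $[t_1,t_2]\subset[0,\infty)$ be any interval that attains the maximum defining $\gamma$. Its length is at least $\gamma/\kappa$. Put $J=[t_2-\gamma/(4\kappa),\,t_2]$. For $t\in J$ we have $\int_{t_1}^t(f-1)\ge3\gamma/4$. With $\mu_t$ the rate used by the heuristic, we claim that
$$R:=\mathbb E\int_{t_1}^{t_2}(\mu_t-\Lambda)^+\,dt\ \ge\ \frac{(\kappa-1)\gamma\Lambda}{16\kappa}. \tag{3.3}$$
This is clear if $R>\gamma\Lambda/16$, so suppose otherwise and fix $t\in J$.

Consider the number of arrivals in $[t_1,t]$ minus the number of service points there with mark at most $\Lambda$. It has mean at least $3\gamma\Lambda/4$ and variance at most $2\Lambda$. By Chebyshev's inequality it is at least $\gamma\Lambda/2$ with probability at least $3/4$. The number of departures in $[t_1,t]$ with mark above $\Lambda$ has mean at most $R$. It therefore exceeds $\gamma\Lambda/4$ with probability at most $1/4$.

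It follows that $\mathbb P(n_t\ge2N)\ge1/2$. The times $t\in J$ with $\sigma(t)\notin B$ have measure at least $\gamma/(8\kappa)$. At each of them, $\mu_t=\kappa\Lambda$ with probability at least $1/2$. This proves (3.3).

Applying (3.3) to the integer translates of one such interval gives
$$\hat g\ge \frac{K(\kappa-1)\gamma\Lambda}{16\kappa}-\frac14 .$$
Since $K\le\Lambda$ and $\bar u-\Lambda\ge\gamma\Lambda\ge1$, Proposition 3.2 with $\rho=1$ gives $g^*\le4\Lambda$. Hence $1+\mathcal L\ge K(\kappa-1)\gamma/(80\kappa)$. ∎

Combining the two propositions gives the main result of this section.

**Theorem 3.5.** *In the model of Section 2 there is $a>0$, depending only on $\kappa$ and $\gamma$, such that the following hold.*

1. *Every calibrated surrogate with $l$ phases has $1+\mathcal L\ge a(\Lambda/l)^{1/3}$.*
2. *Every calibrated, stochastically monotone surrogate has $1+\mathcal L\ge a\Lambda^{1/3}$, whatever its number of phases.*
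3. *The cyclic surrogate with $l\ge4\kappa/\gamma$ phases has $1+\mathcal L\ge a(\Lambda/l)^{1/2}$.*

**Proof.** Let $x=1+V/\Lambda$, so that $\Lambda+HV\le H\Lambda x$. Propositions 3.3 and 3.4 give
$$1+\mathcal L\ge a\max\Big\{\sqrt x,\ \frac\Lambda{Hx}\Big\}\ge a\Big(\sqrt x\cdot\sqrt x\cdot\frac\Lambda{Hx}\Big)^{1/3}=a\Big(\frac\Lambda H\Big)^{1/3}.$$
This proves the first two statements.

For the cyclic surrogate, $\beta(s+1)-\beta(s)=(\Lambda-\lambda_s)/l$. The intervals of the partition that lie inside $[t_1,t_2]$ carry an excess of at least $\gamma\Lambda-2\kappa\Lambda/l\ge\gamma\Lambda/2$ arrivals over the mean. Therefore
$$V=\sum_s\Big(\frac{\lambda_s-\Lambda}l\Big)^2\ge\frac1l\Big(\sum_s\frac{|\lambda_s-\Lambda|}l\Big)^2\ge\frac{\gamma^2\Lambda^2}{4l}.$$
Proposition 3.3 now gives the third statement. ∎

The surrogate with one phase corresponds to the Average Rate Method of [9]. It has $V=0$, so Proposition 3.4 gives $1+\mathcal L\ge a\Lambda$.

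## 4 Performance of the Cyclic Surrogate

We now show that the requirement of order $\Lambda$ phases is correct up to a logarithm. Throughout this section the surrogate is cyclic and $l\ge\bar u$. The letter $C$ denotes constants that depend only on $\kappa$ and $f_0$. In particular, they do not depend on the effort cost.

### 4.1 Curvature of the Value Function

The error of the heuristic is governed by the second differences
$$d_\alpha(n,s)=y_\alpha(n+1,s)-y_\alpha(n,s)\ge0,\qquad D_\alpha(s)=\sup_{n\ge0}d_\alpha(n,s).$$
We first bound their sums over blocks of length $k=\lceil\Lambda\rceil$. Let $Y_\alpha=\max_sy_\alpha(k,s)$.

**Proposition 4.1.** *The following hold.*

1. *$y_\alpha(n+k,s)-y_\alpha(n,s)\le Y_\alpha$ for all $n$, $s$ and $\alpha\ge0$.*
2. *$Y_0\le C(\tilde g+\Lambda)$.*

**Proof.** See Appendix.

Thus $d_0$ is of order at most $(\tilde g+\Lambda)/\Lambda$ on average over a block. A single term could be much larger. The next result uses the smoothing effect of Poisson arrivals to control the largest term, on average over the phases.

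**Proposition 4.2.** *We have*
$$\limsup_{\alpha\downarrow0}\ \frac1l\sum_sD_\alpha(s)\le\frac{C(\tilde g+\Lambda)\log\Lambda}{\Lambda}.$$
*The same bound holds for $\frac1l\sum_sD_0(s)$.*

**Proof.** Fix $\alpha>0$ and omit it from the notation. Let $m(j,s)$ be the average of $\psi$ over $[y(j,s),y(j+1,s)]$, or its value there if the interval is a point. For $j<0$ put $d(j,s)=m(j,s)=0$. Then $m$ is non-negative and non-decreasing in $j$. Also $d$ is summable in $j$, because $y\le1/\alpha$.

Taking differences in (2.3) and suppressing $s$, we obtain for all $j\in\mathbb Z$
$$\begin{aligned}\alpha d(j)={}&Qd(j)+\lambda_s[d(j+1)-d(j)]+m(j-1)d(j-1)-m(j)d(j)\\&+\mathbf 1_{\{j=0\}}+\lambda_sd(0)\big(\mathbf 1_{\{j=0\}}-\mathbf 1_{\{j=-1\}}\big).\end{aligned}\tag{4.1}$$

Let $\pi_r(i)$, $i\in\mathbb Z$, be the Poisson probabilities with mean $r$. Their characteristic function has modulus $e^{-r(1-\cos\omega)}$, so Fourier inversion gives
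$$\max_i\pi_r(i)\le\frac C{\sqrt{1+r}},\qquad\max_i|\pi_r(i)-\pi_r(i-1)|\le\frac C{1+r}. \tag{4.2}$$
Define
$$u_r(n,s)=\sum_j\pi_r(j-n)\,d(j,s),\qquad U_r(s)=\max_{n\in\mathbb Z}u_r(n,s).$$
The maximum is attained because $u_r\ge0$ and $u_r(n,s)\to0$ as $|n|\to\infty$. We have $U_0=D$ and $\partial_ru_r(n,s)=u_r(n+1,s)-u_r(n,s)$. Thus $U_r(s)$ is Lipschitz in $r$. For almost every $r$, at a maximizer $n$,
$$\partial_rU_r(s)=u_r(n+1,s)-u_r(n,s)\le0 .$$

Fix such $r$ and $n$. Multiply (4.1) by $\pi_r(j-n)$ and sum over $j$. The left side is non-negative. On the right, the first term is at most $QU_r(s)$. The second equals $\lambda_s\partial_rU_r(s)$, which is at most $f_0\Lambda\,\partial_rU_r(s)$. The terms containing $m$ give
$$\sum_jm(j)d(j)\big[\pi_r(j+1-n)-\pi_r(j-n)\big].$$
The bracket is non-negative for $j<j^*:=n+\lfloor r\rfloor$ and non-positive for $j\ge j^*$. Since $m$ is non-decreasing, this sum is at most
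$$m(j^*)\big[u_r(n-1,s)-u_r(n,s)\big]\le0 .$$
Bounding the last two terms of (4.1) by (4.2), we arrive at
$$0\le QU_r(s)+f_0\Lambda\,\partial_rU_r(s)+\frac C{\sqrt{1+r}}+\frac{C\lambda_sd(0,s)}{1+r}.$$

Average over $s$, which removes the term $QU_r$. By (2.2) at $n=0$, the average of $\lambda_sd(0,s)$ is $g_\alpha:=\frac1l\sum_s\alpha v_\alpha(0,s)$, and $g_\alpha\to\tilde g$. Integrating over $0\le r\le\Lambda^2$ gives
$$\frac1l\sum_sD_\alpha(s)\le\max_sU_{\Lambda^2}(s)+\frac C\Lambda\big(\Lambda+g_\alpha\log\Lambda\big).$$

It remains to bound $U_{\Lambda^2}$. Cut $\mathbb Z$ into blocks $\{ik,\dots,ik+k-1\}$. By Proposition 4.1(1), the sum of $d$ over each block is at most $Y_\alpha$. The maximum of $\pi_r(\cdot-n)$ on a block is at most its average plus its variation on that block. By unimodality, these maxima sum to at most $1/k+2\max_i\pi_r(i)$. Hence $U_{\Lambda^2}\le CY_\alpha/\Lambda$.

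Let $\alpha\downarrow0$ and apply Proposition 4.1(2). The statement about $D_0$ follows from $D_0\le\liminf D_\alpha$. ∎

### 4.2 Comparison with the Periodic System

**Theorem 4.3.** *In the model of Section 2 there is $C$, depending only on $\kappa$ and $f_0$, such that the cyclic surrogate with $l\ge C\Lambda\log\Lambda$ phases satisfies*
$$\mathcal L\le\frac{C\Lambda\log\Lambda}l .$$

**Proof.** Fix an admissible $c$. For $t\in[(s-1)/l,s/l)$ put
$$\theta(t)=lt-s+1,\qquad\xi(t)=\int_{(s-1)/l}^t(\lambda_s-\lambda(u))\,du .$$
The integral vanishes at both ends of the interval, and $|\xi|\le(1-\theta)\bar u/l$. Define
$$W_\alpha(n,t)=(1-\theta)v_\alpha(n,s)+\theta v_\alpha(n,s+1)+\xi\, y_\alpha(n+1,s)$$
and extend it periodically. It is Lipschitz in $t$.

Let $\mathcal A^\mu_t$ be the generator of the periodic queue under the service rate $\mu$. Using (2.2), for almost every $t$,
$$n+c(\mu)+(\partial_t+\mathcal A_t^\mu)W_\alpha=\alpha v_\alpha(n,s)+\big[c(\mu)-\mu y_\alpha(n,s)+\phi(y_\alpha(n,s))\big]+e. \tag{4.3}$$
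Here, with $\delta(n)=y_\alpha(n,s+1)-y_\alpha(n,s)$,
$$e=\theta\big[\lambda(t)\delta(n+1)-\mu\delta(n)\big]+\xi\big[\lambda(t)d_\alpha(n+1,s)-\mu d_\alpha(n,s)\big].$$

Since $l\delta(n)=Qy_\alpha(n,s)$ and $0\le\alpha y_\alpha\le1$, equation (2.3) gives $l|\delta(n)|\le1+\bar uD_\alpha(s)$. For all $n$ and $\mu$, therefore,
$$|e|\le\frac{2\bar u+3\bar u^2D_\alpha(s)}l .$$
By Proposition 4.2, the time average of this bound is at most
$$\eta\,(\tilde g+\Lambda),\qquad\text{where }\eta=\frac{C\Lambda\log\Lambda}l,$$
both in the limit $\alpha\downarrow0$ and at $\alpha=0$.

Consider any policy with finite average cost, and fix $\alpha>0$. The bracket in (4.3) is non-negative, and $\alpha v_\alpha(n,s)\ge\min_{s'}\alpha v_\alpha(0,s')$. The function $W_\alpha$ grows at most linearly in $n$, and $\mathbb En_t/t\to0$ along some sequence of times. Apply Dynkin's formula along that sequence and then let $\alpha\downarrow0$. This gives
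$$g^*\ge\tilde g-\eta(\tilde g+\Lambda). \tag{4.4}$$

Now define $W_0$ with $w$ and $y_0$ in place of $v_\alpha$ and $y_\alpha$. Then (4.3) holds with $\tilde g$ in place of $\alpha v_\alpha$, and the bracket vanishes under the heuristic. Since $|\xi|\le1-\theta$,
$$W_0(n,t)\ge(1-\theta)\big[w(n,s)-y_0(n+1,s)\big]+\theta w(n,s+1).$$
For $n\ge1$ the expression in square brackets equals $w(n-1,s)-d_0(n,s)$. Because $w$ is non-decreasing in $n$ and $d_0$ is bounded, $W_0$ is bounded below. Dynkin's formula gives
$$\hat g\le\tilde g+\eta(\tilde g+\Lambda). \tag{4.5}$$

If the constant in the hypothesis is large enough, then $l\ge\bar u$ and $\eta\le1/2$. In that case (4.4) implies $\tilde g+\Lambda\le2(g^*+\Lambda)$. Subtracting (4.4) from (4.5) yields $\hat g-g^*\le4\eta(g^*+\Lambda)$. ∎

Theorems 3.5(1) and 4.3 together give the number of phases.

**Corollary 4.4.** *In the model of Section 2, let $l_\varepsilon$ be the least number of phases of a calibrated surrogate with $\mathcal L\le\varepsilon$. There are positive constants $a$ and $C$, depending only on $\kappa$, $\gamma$ and $f_0$, such that for all $\varepsilon>0$ and $\Lambda\ge2$,*
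$$\frac{a\Lambda}{(1+\varepsilon)^3}\le l_\varepsilon\le\frac{C\Lambda\log\Lambda}{\min\{\varepsilon,1\}} .$$

## 5 Conclusions

Under linear holding costs, the heuristic of [9] converges uniformly over convex effort costs. The number of phases it needs is set by the traffic volume, even when the rate function is very simple. No calibrated MMPP improves on the cyclic one by more than a logarithmic factor in that number. Calibrated models that satisfy the stochastic monotonicity condition of [9] have unbounded loss as the volume grows, whatever their size.

The lower bounds are worst-case statements, and we have not optimized their constants. They use effort costs that bend sharply at the mean arrival rate. They do not show that a small model performs badly for a particular smooth cost.

Several questions remain. We do not know whether the logarithm in Theorem 4.3 can be removed. We also do not know whether the term $\Lambda$ can be dropped from the denominator of (2.1) in that theorem; without it, our guarantee requires $O(\Lambda^2\log\Lambda)$ phases. Finally, we have not determined whether the exponent $1/3$ is sharp, or what deliberately uncalibrated surrogates can achieve.

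## 6 Appendix

**Proof of Proposition 2.2.** Write $\mathcal Ty$ for the right side of (2.3). Take a uniformization rate $\nu\ge\bar u+\max_s\lambda_s+\max_s|Q_{ss}|$. For $\alpha>0$, value iteration acts on first differences by
$$y\mapsto\frac{\nu y+\mathcal Ty}{\alpha+\nu}\quad(n\ge1),\qquad y(0,\cdot)=0 .$$
This map preserves order, because $\phi$ is non-decreasing and $\bar u$-Lipschitz. The iteration starts at zero. Hence $y_\alpha\le\bar y$ for every $\bar y\ge0$ with $\bar y(0,\cdot)=0$ and $\mathcal T\bar y\le\alpha\bar y$.

The choice $\bar y(n,s)=1/\alpha$ for $n\ge1$ has $\mathcal T\bar y\le1$, which proves the first claim.

For the second, put $\rho=\psi(q)-\Lambda$ and $\bar y(n,s)=q+(n+\beta(s))/\rho$ for $n\ge1$. The interval $[\bar y(n-1,s),\bar y(n,s)]$ contains a subinterval of length $1/\rho$ to the right of $q$. On that subinterval $\phi'\ge\psi(q)$. Therefore
$$\mathcal T\bar y\le1-\frac{\psi(q)}\rho+\frac{\lambda_s+Q\beta(s)}\rho=0 .$$
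The case $\alpha=0$ follows by taking limits. ∎

**Proof of Proposition 3.2.** Serve at rate $\Lambda+\rho$ whenever the system is not empty. The effort cost is at most $K\rho+1/4$.

Put $x=n+b(t)-\Lambda$. For $n\ge1$ the drift of $x^2$ is $-2\rho x+\lambda(t)+\Lambda+\rho$. For $n=0$ it is $2\Lambda x+\lambda(t)$, which is no larger because $x\le0$. Since $x^2\ge0$, the long-run average of $\mathbb Ex$ is at most $(2\Lambda+\rho)/(2\rho)$. As $n\le x+\Lambda$, the holding cost is at most $\Lambda/\rho+\Lambda+1/2$. ∎

**Proof of Proposition 4.1.** For the first statement it suffices to treat $\alpha>0$. Write $y=y_\alpha$ and put
$$\Delta(n,s)=y(n+k,s)-y(n,s),\qquad\Phi(n,s)=\phi(y(n+k,s))-\phi(y(n,s)).$$
Since $y$ is bounded and monotone, $\Delta\ge0$ and $\Delta(n,s)\to0$ as $n\to\infty$. Suppose that $\Delta$ has a positive maximum at $(n,s)$ with $n\ge1$. By (2.3),
$$\alpha\Delta(n,s)=\Phi(n-1,s)-\Phi(n,s)+\lambda_s[\Delta(n+1,s)-\Delta(n,s)]+Q\Delta(n,s).$$
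We have $y(n,s)\ge y(n-1,s)$ and $\Delta(n,s)\ge\Delta(n-1,s)$. Because $\phi$ is convex and non-decreasing, $\Phi(n,s)\ge\Phi(n-1,s)$. The right side is therefore non-positive, which is a contradiction. So the maximum is attained at $n=0$, where it equals $Y_\alpha$.

For the second statement, write $y=y_0$ and $q=\frac12\min_sy(5k,s)$. We first show that
$$Y_0\le2+4q. \tag{6.1}$$
Choose $s$ with $y(k,s)=Y_0$ and $s'$ with $y(5k,s')=2q$. Start the MMPP queue at $(k,s)$ and give no service until the time $\tau$ at which the phase is $s'$. Then $\mathbb E\tau\le1$.

The number $A$ of arrivals before $\tau$ is a sum of independent geometric variables over distinct phases $j$, with means $\lambda_j/l\le1$. Hence $\mathbb EA\le k$ and $\operatorname{Var}A\le2k$. Since $k\ge2$, we get $\mathbb EA^2\le2k^2$.

By (2.3), the drift of $y$ without service is at least $-1$. Together with the first statement, this gives
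$$Y_0\le1+\mathbb E\,y(k+A,s')\le1+2q+Y_0\,\mathbb E\Big\lceil\frac{(A-4k)^+}k\Big\rceil .$$
For $x\ge0$ we have $\lceil(x-4)^+\rceil\le x^2/4$. The last expectation is thus at most $1/2$, and (6.1) follows.

It remains to bound $q$. Put $\rho=1/1600$. Suppose first that $\psi(q)\ge\Lambda+\rho$. The differences of $\beta$ are partial sums of $(\Lambda-\lambda_s)/l$, so $\beta\le\Lambda\le k$. Proposition 2.2 then gives $2q\le q+6k/\rho$, that is, $q\le9600k$.

Suppose instead that $\psi(q)<\Lambda+\rho$. Then $c(\mu)\ge q(\mu-\Lambda-\rho)^+$. By the definition of $q$, we also have $w(n,s)-w(0,s)\ge q(n-5k)$.

Run the MMPP queue under its optimal policy, starting empty with a stationary phase. Let $X_t$ count the departures with mark above $\Lambda+\rho$. Dynkin's formula and the identity $\mathbb Ew(0,S_0)=\mathbb Ew(0,S_t)$ give
$$\tilde gt=\mathbb E\int_0^t\big(n_u+c(\mu_u)\big)\,du+\mathbb E\big[w(n_t,S_t)-w(0,S_t)\big]\ge q\big(\mathbb E[X_t+n_t]-5k\big).$$

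Let $A_t$ count the arrivals, and let $\Pi_t$ count the service points with mark at most $\Lambda+\rho$. These counts are independent, $\mathbb EA_t=\Lambda t$, and $X_t+n_t\ge(A_t-\Pi_t)^+$.

A Poisson variable $\Pi$ with mean $r\ge1$ has variance $r$ and fourth central moment at most $4r^2$. Hölder's inequality gives $\mathbb E|\Pi-r|\ge\sqrt r/2$, so $\mathbb E(r-\Pi)^+\ge\sqrt r/4$. Take $t=1600k$. By Jensen's inequality and $\Lambda\ge k/2$,
$$\mathbb E[X_t+n_t]\ge\mathbb E(\Lambda t-\Pi_t)^+\ge\tfrac14\sqrt{\Lambda t}-\rho t\ge7k-k .$$
Thus $q\le1600\,\tilde g$. In both cases (6.1) gives $Y_0\le C(\tilde g+\Lambda)$. ∎
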